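\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{nota}{Notation}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\Qn}{\mathbb Q_n}
\newcommand{\eps}{\varepsilon}
\newcommand{\inprob}{\overset{\mathbb P}{\longrightarrow}}
\newcommand{\indist}{\overset{d}{\longrightarrow}}

\title{Existence, consistency and asymptotic normality of a weighted maximum likelihood estimator for extreme quantile regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Extreme conditional quantiles can be estimated by fitting a generalized extreme value (GEV) distribution to block maxima with localizing weights, such as those of a random forest. Vidagbandji, Berred, Bertelle and Amanton recently stated a consistency theorem for a local maximizer of this weighted likelihood and left asymptotic normality open. We study a censored likelihood that equals theirs when the covariate is constant within blocks and remains valid when it is not. Its global maximizer, over all locations and scales and a compact interval of shapes, exists and is consistent for every extreme value index above $-1$. No moment condition is needed, and the index may vary with the covariate. For indices above $-1/2$ we prove uniqueness and asymptotic normality, and obtain confidence intervals for quantiles beyond the range of the data. The censoring is necessary. For independent covariate--response pairs, the uncensored likelihood has consistent local maximizers if and only if the conditional and unconditional tails agree asymptotically, so the earlier theorem fails in general under that sampling scheme.
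\end{abstract}

\section{Introduction}

Let $Y$ be a real response and $X\in\mathcal X\subset\R^p$ a covariate. Quantile regression seeks the quantile $\mathcal Q_x(\tau)$ of the conditional distribution function $F_x$ of $Y$ at $X=x$. When $\tau$ is so close to one that few or no observations exceed this quantile, one must extrapolate in $Y$ and localize in $X$ at the same time. The block maxima method provides the extrapolation, by approximating $F_x^m$ with a GEV distribution. Localization can come from kernels or from forest weights \citep{Mei06,ATW19}.

The relevant theory falls into three groups. The first has no covariates. \citet{Dom15} proved that a consistent local maximum likelihood estimator exists under the domain of attraction condition, and \citet{DF19} proved asymptotic normality. Exact GEV samples are treated by \citet{BS17} and \citet{ZS22}. \citet{CPR25} established uniqueness and asymptotic normality of the global maximizer for block maxima under a second order condition. The second group attaches one covariate value to each maximum. It includes local likelihood smoothing \citep{DR00,HT00}, consistency for parametric regression models on compact parameter sets \citep{BSS25}, and asymptotic normality in an exact Fr\'echet regression model \citep{RS26}. The third group uses threshold exceedances or intermediate conditional quantiles, and hence more of the responses than their block maxima \citep{DGG13,BDV20,GTE24}.

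The closest work is that of \citet{VBBA26}. They divide $N=nm$ independent pairs into $n$ blocks, keep the maximal response $Z_k$ of each block together with its concomitant covariate $X_k^*$, and maximize
\begin{equation}\label{old}
\sum_{k=1}^n w_k(x)\,\ell_\theta(Z_k),\qquad \theta=(\mu,\sigma,\xi),
\end{equation}
where $\ell_\theta$ is the GEV log-density and the $w_k(x)$ are forest weights. Let $\xi_0>-1$ be the extreme value index of $F_x$ and $a_m,b_m$ its normalizing constants. Their Theorem~1 states that if $m/\log n\to\infty$, then under further regularity conditions some sequence of local maximizers satisfies
\begin{equation}\label{cons}
\hat\xi_n\inprob\xi_0,\qquad \frac{\hat\mu_n-b_m}{a_m}\inprob0,\qquad \frac{\hat\sigma_n}{a_m}\inprob1 .
\end{equation}
The sequence is selected using the unknown $a_m,b_m$. Asymptotic normality and confidence intervals are listed as open problems. The proof takes the law of $Z_k$ given $X_k^*=x$ to be $F_x^m$ (their Remark~1). This is correct if the covariate is constant within each block. It is not correct for independent pairs, because the other responses of the block do not have law $F_x$.

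Our contribution is a theory that covers both sampling schemes. We replace \eqref{old} by a censored likelihood, which reduces to \eqref{old} in the first scheme. Theorem~\ref{th1} gives existence and consistency of its global maximizer under weaker conditions on the conditional distributions. Theorem~\ref{th2} and Corollary~\ref{cor1} give asymptotic normality and confidence intervals. Theorem~\ref{th3} determines exactly when \eqref{old} can be used for independent pairs.

Several ingredients are classical. Our likelihood is a weighted, time-reversed form of the cause-specific likelihood for competing risks \citep{Pre78}, and is related to the point process likelihood of \citet{Smi89}. The failure of \eqref{old} reflects the asymptotic independence between the size of an extreme and its covariate that is known for proportional tails \citep{EHZ16,BDV20}.

Section~\ref{sec2} defines the estimator and Section~\ref{sec3} states the results, which are proved in Section~\ref{sec4}. Section~\ref{sec5} works out two examples. Technical lemmas are proved in the Appendix.

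\section{Proposed method}\label{sec2}

\subsection{Block maxima with covariates}

Write the GEV distribution function as $G_\theta=\exp(-\Lambda_\theta)$, where
\[
\Lambda_\theta(z)=\Big(1+\xi\frac{z-\mu}{\sigma}\Big)_+^{-1/\xi}\in[0,\infty].
\]
Formulas are extended to $\xi=0$ by continuity. By the support of $G_\theta$ we mean $\{0<\Lambda_\theta<\infty\}$. On it we set $\lambda_\theta=-\Lambda_\theta'=\Lambda_\theta^{1+\xi}/\sigma$, and elsewhere $\lambda_\theta=0$. Thus $\ell_\theta=\log\lambda_\theta-\Lambda_\theta$. With
\[
q(t;\xi)=\int_t^1u^{-\xi-1}\,du=\frac{t^{-\xi}-1}{\xi},
\]
we have $\Lambda_\theta(\mu+\sigma q(t;\xi))=t$. For $c>0$, max-stability reads $G_\theta^c=G_{\theta[c]}$, where $\theta[c]=(\mu+\sigma q(1/c;\xi),\sigma c^\xi,\xi)$.

Given $X_1,\dots,X_N$, the responses $Y_i$ are independent with distribution functions $F_{X_i}$. Every $F_y$, $y\in\mathcal X$, is assumed continuous, so there are no ties, and $\bar F_y=1-F_y$. The indices are divided into consecutive blocks $B_1,\dots,B_n$ of size $m=m(n)$. Let $k(i)$ be the block of $i$, and put
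\[
Z_k=\max_{i\in B_k}Y_i,\qquad \delta_i=\mathbf 1\{Y_i=Z_{k(i)}\}.
\]
We consider two designs.
\begin{description}
\item[Design 1.] The covariate is constant within each block, and otherwise arbitrary.
\item[Design 2.] The pairs $(X_i,Y_i)$ are i.i.d., and $F$ is the marginal distribution function of $Y$.
\end{description}
In Design~1, $Z_k$ has conditional distribution function $F^m_{X_k^*}$. In Design~2, summing over the position of the maximum gives instead
\begin{equation}\label{joint}
\PP(X_k^*\in dy,\ Z_k\in dz)=m\,F(z)^{m-1}\,F_y(dz)\,\PP(X\in dy).
\end{equation}

\subsection{Weights and censored likelihood}

Fix $x\in\mathcal X$. We give weights $W_i=W_i(x)\ge0$, with $\sum_iW_i=1$, to all $N$ covariates, and write $I=\{i:W_i>0\}$. For a forest of $B$ trees in which $x$ falls in the leaves $R_b(x)$, one takes
\[
W_i=\frac1B\sum_{b=1}^B\frac{\mathbf 1\{X_i\in R_b(x)\}}{|\{j:X_j\in R_b(x)\}|},
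\]
leaving out any blocks whose responses were used to grow the trees. Kernel and nearest neighbor weights are also allowed.

Each $Y_i$ is either equal to $Z_{k(i)}$ or known to lie below it. If $F_{X_i}^m=G_\theta$, the log-likelihood of this left-censored observation is $\delta_i\log(\lambda_\theta/m)-\Lambda_\theta/m$, evaluated at $Z_{k(i)}$. We therefore set
\begin{equation}\label{new}
L_n(\theta;x)=\sum_{i\in I}W_i\big\{m\,\delta_i\log\lambda_\theta(Z_{k(i)})-\Lambda_\theta(Z_{k(i)})\big\},
\end{equation}
with $0\log0=0$. The only responses used are the block maxima. In Design~1, with $W_i=w_{k(i)}(x)/m$, the criterion \eqref{new} is exactly \eqref{old}.

Fix any bounds $-1<\xi_-<\xi_0<\xi_+<\infty$ and let $\Theta=\R\times(0,\infty)\times[\xi_-,\xi_+]$. The estimators are
\[
\hat\theta_n=(\hat\mu_n,\hat\sigma_n,\hat\xi_n)\in\arg\max_{\theta\in\Theta}L_n(\theta;x),
\qquad
\widehat{\mathcal Q}_x(\tau)=\hat\mu_n+\hat\sigma_n\,q(-m\log\tau;\hat\xi_n).
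\]

\section{Main results}\label{sec3}

Let $V_y(s)=\inf\{z:F_y(z)\ge e^{-1/s}\}$, $q(t)=q(t;\xi_0)$ and $\theta_0=(0,1,\xi_0)$. The first assumption is the domain of attraction condition, required to hold locally uniformly at $x$.

\begin{assump}[Conditional domain of attraction]\label{A1}
There are $\xi_0>-1$ and $a_y(s)>0$ such that, for every $t>0$,
\[
\frac{V_y(s/t)-V_y(s)}{a_y(s)}\longrightarrow q(t)\qquad\text{as }(s,y)\to(\infty,x).
\]
We write $a_s=a_x(s)$ and $b_s=V_x(s)$.
\end{assump}

In Design~2 the size of the maxima is governed by $F$. They are as large as maxima of some other number $r$ of draws from $F_x$, which we call the effective block size.

\begin{assump}[Block size]\label{A2}
In Design~1, $m/\log n\to\infty$, and we set $r=m$ and $\kappa=1$. In Design~2, there are $\kappa>0$, $\alpha\in(0,1]$ and $C<\infty$ such that $m^\alpha/\log n\to\infty$ and, for every $t>0$,
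\begin{equation}\label{tail}
\lim_{(s,y)\to(\infty,x)}\frac{\bar F(V_y(s/t))}{\bar F(V_y(s))}=t^\kappa,
\qquad \sup_{y\in\mathcal X}\bar F_y\le C\bar F^{\alpha}.
\end{equation}
In that case $r=r(n)$ is any sequence with $m\bar F(b_r)\to1$.
\end{assump}

Such a sequence exists and tends to infinity, because $s\mapsto\bar F(b_s)$ is regularly varying with index $-\kappa$. Neither $r$ nor $\kappa$ enters the computation of the estimator or of the confidence intervals below.

\begin{assump}[Weights]\label{A3}\leavevmode
\begin{enumerate}
\item[(i)] (Honesty.) The covariates and weights are measurable with respect to a $\sigma$-field $\mathcal G_n$, given which the responses in the blocks that meet $I$ are independent with distribution functions $F_{X_i}$.
\item[(ii)] (Localization.) $\max_{i\in I}\{\|X_i-x\|+\sup_z|F_{X_i}^r(z)-F_x^r(z)|\}\inprob0$.
\item[(iii)] (Effective sample size.) $\nu:=(r\sum_iW_i^2)^{-1}\inprob\infty$.
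\end{enumerate}
\end{assump}

In Design~1 with $W_i=w_{k(i)}/m$, we have $\nu=1/\sum_kw_k^2$. In either design, a forest whose leaves hold at least $l$ covariates has $\nu\ge l/r$.

Define the normalized estimator $\tilde\theta_n=(\tilde\mu_n,\tilde\sigma_n,\hat\xi_n)$ by
\[
G_{\tilde\theta_n}(z)=G_{\hat\theta_n}^{r/m}(a_rz+b_r).
\]
When $r=m$, this is $((\hat\mu_n-b_m)/a_m,\ \hat\sigma_n/a_m,\ \hat\xi_n)$.

\begin{theo}[Existence and consistency]\label{th1}
Let Assumptions~\ref{A1}--\ref{A3} hold, in either design. With probability tending to one, $L_n(\cdot\,;x)$ attains a finite maximum on $\Theta$. Uniformly over the maximizers,
\[
\tilde\theta_n\inprob\theta_0 .
\]
If $r/m$ is bounded away from $0$ and $\infty$, in particular in Design~1, then \eqref{cons} holds. The conclusions also hold for the average of a fixed number of weight systems, each satisfying Assumption~\ref{A3} with its own $\sigma$-field.
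\end{theo}

The last clause covers forests that are honest only tree by tree. The following lemma, proved in Appendix~\ref{appA}, compares our hypotheses with those of \citet{VBBA26}.

\begin{lem}\label{compare}
Suppose that every $F_y$ lies in a max-domain of attraction, that $\xi_0>-1$, and that
\begin{equation}\label{lip}
\sup_z|F_y^j(z)-F_{y'}^j(z)|\le L\|y-y'\|\qquad\text{for all $y,y'$ and all large $j$.}
\end{equation}
Then Assumption~\ref{A1} holds. If $\mathcal X$ is also compact and connected, then all $F_y$ have the same extreme value index, and in Design~2 condition \eqref{tail} holds with $\kappa=\alpha=1$ and $r\asymp m$.
\end{lem}

\begin{rem}
Condition \eqref{lip} is part of Assumption~4 of \citet{VBBA26}. Their Assumptions~2 and~3, with $B$ fixed as in their proof, give honesty, $\max_{k:w_k>0}\|X_k^*-x\|\inprob0$ and $\max_kw_k\to0$. So in Design~1, where the two likelihoods coincide, their hypotheses imply ours. Continuity of $F_y$ is used in their proof too.

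We do not need their conditions on the covariate density, strict monotonicity, equicontinuity, or the second moment of the log-likelihood. The last of these fails whenever $\xi_0>0$ and the response is unbounded below. We also dispense with \eqref{lip}, which excludes a varying index. They phrase existence as an almost sure statement. Since their hypotheses and proof are in probability, we read it as holding with probability tending to one.
\end{rem}

For the limit distribution, put $\nu_+=|I|/r$. The Cauchy--Schwarz inequality gives $\nu_+\ge\nu$. In Design~1 with $W_i=w_{k(i)}/m$, it is the number of blocks with positive weight. Let
\[
q_i(t)=\frac{V_{X_i}(r/t)-b_r}{a_r},\qquad \Delta_i(t)=\sqrt\nu\;t^{\xi_0}\{q_i(t)-q(t)\}.
\]
The function $\Delta_i$ contains both the error of the GEV approximation and that of localization.

\begin{assump}[Rates]\label{A4}
We have $\xi_0>-1/2$, and the following hold for some $\gamma\in(0,1/2)$ with $\gamma\ge-\xi_0$, some $\beta\ge\max(1,\xi_0)$ and some $C<\infty$.
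\begin{enumerate}
\item[(i)] The quantities $\sqrt\nu\,r\max_iW_i$, $\ \nu_+^{2\gamma}/\nu$ and, for each $j$, $(\log n)^j/\nu$ tend to zero in probability.
\item[(ii)] With probability tending to one, $|\Delta_i(t)|\le CD(t)$ for all $i\in I$ and $0<t\le r/C$, where $D(t)=t^{-\gamma}+t^\beta$.
\end{enumerate}
\end{assump}

Define $S(t)=\exp(-t^\kappa)$ and
\[
v(t)=\big(1,\,q(t),\,\partial_\xi q(t;\xi_0)\big)^\top,\quad \Psi(t)=t^{1+\xi_0}v(t),\quad \psi=\Psi',\quad
J=\int_0^\infty\psi\psi^\top S\,dt .
\]
The matrix $J$ is finite because $\xi_0>-1/2$. It is positive definite because $\Psi(0+)=0$ and the components of $v$ are linearly independent. For $\kappa=1$ it is the Fisher information of the GEV family at $\theta_0$.

\begin{theo}[Uniqueness and asymptotic normality]\label{th2}
Let Assumptions~\ref{A1}--\ref{A4} hold, in either design. Then the maximizer is unique with probability tending to one, and $\sqrt\nu(\tilde\theta_n-\theta_0)=O_\PP(1)$. Suppose in addition that $\max_{i\in I}|\Delta_i-\Delta|\inprob0$ uniformly on compact subsets of $(0,\infty)$, for a continuous nonrandom function $\Delta$. Then
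\[
\sqrt\nu\,(\tilde\theta_n-\theta_0)\indist\mathcal N\big(J^{-1}\mathbf b,\ J^{-1}\big),
\qquad \mathbf b=-\int_0^\infty t\,\Delta(t)\,(\psi S)'(t)\,dt .
\]
\end{theo}

For equal weights and no covariate, this is the limit law of \citet{DF19}.

\begin{rem}[The condition on $\nu_+$ is sharp]
For $\xi_0<0$ one may take $\gamma=|\xi_0|$, and the resulting condition cannot be relaxed. Consider Design~1 with $F_y\equiv G_{\theta_0}$, $a_s=s^{\xi_0}$ and nonrandom block weights. The largest normalized maximum with positive weight is $q(E/\nu_+)$, with $E$ standard exponential. The fitted endpoint must exceed it, so
\[
\sqrt\nu\,\big(\tilde\mu_n-\tilde\sigma_n/\hat\xi_n+1/\xi_0\big)\ge-\sqrt\nu\,(E/\nu_+)^{|\xi_0|}/|\xi_0|
\]
whenever $\hat\xi_n<0$. The variable $E^{|\xi_0|}$ has a lighter tail than any normal law. Hence a nondegenerate normal limit is impossible unless $\nu_+^{2|\xi_0|}/\nu\to0$. Many very small weights can thus destroy asymptotic normality.
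\end{rem}

\begin{cor}[Confidence intervals for extreme quantiles]\label{cor1}
Let the conditions of Theorem~\ref{th2} hold with $\Delta=0$. Let $\tau_n\in(0,1)$ and $d=-r\log\tau_n$ satisfy
\[
\log d=o_\PP(\sqrt\nu),\qquad \sqrt\nu\,\Big\{\frac{V_x(r/d)-b_r}{a_r}-q(d)\Big\}=o_\PP(\|v(d)\|).
\]
Let $\hat u$ be the gradient of $\theta\mapsto\mu+\sigma q(-m\log\tau_n;\xi)$ at $\hat\theta_n$. Then
\[
\frac{\widehat{\mathcal Q}_x(\tau_n)-\mathcal Q_x(\tau_n)}{\hat s_n}\indist\mathcal N(0,1),
\qquad
\hat s_n^2=m\Big(\sum_iW_i^2\Big)\,\hat u^\top\{-\nabla^2L_n(\hat\theta_n;x)\}^{-1}\hat u .
\]
\end{cor}

\begin{proof}
We have $\mathcal Q_x(\tau_n)=V_x(r/d)$ and $\widehat{\mathcal Q}_x(\tau_n)=b_r+a_r\varphi(\tilde\theta_n)$, where $\varphi(\theta)=\mu+\sigma q(d;\xi)$. The integrals defining $q(d;\xi)$ and $\partial_\xi q(d;\xi)$ have integrands of constant sign. Replacing $\xi_0$ by $\xi$ therefore multiplies them by factors between $\exp(\pm|\xi-\xi_0||\log d|)$. Hence $\nabla\varphi=v(d)+o_\PP(\|v(d)\|)$ on the segment from $\theta_0$ to $\tilde\theta_n$, and
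\[
\sqrt\nu\,\{\widehat{\mathcal Q}_x(\tau_n)-\mathcal Q_x(\tau_n)\}/a_r=v(d)^\top\sqrt\nu(\tilde\theta_n-\theta_0)+o_\PP(\|v(d)\|).
\]
At a stationary point, the quadratic form in $\hat s_n^2$ is invariant under smooth reparametrization. By \eqref{repar} and Proposition~\ref{curv}(a) below,
\[
\nu\hat s_n^2/a_r^2=(1+o_\PP(1))\,v(d)^\top J^{-1}v(d).
\]
Now apply Theorem~\ref{th2} along subsequences on which $v(d)/\|v(d)\|$ converges.
\end{proof}

The last theorem shows that the censoring cannot be omitted in Design~2.

\begin{theo}[The uncensored likelihood]\label{th3}
Let Assumptions~\ref{A1} and~\ref{A2} hold in Design~2. Let $w_k\ge0$ sum to one, with $\max_kw_k\inprob0$. Suppose that the $X_k^*$ with $w_k>0$ satisfy Assumption~\ref{A3}(ii). Suppose also that, given the concomitants and the weights, the corresponding $Z_k$ are independent with the conditional laws determined by \eqref{joint}. Then the following are equivalent.
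\begin{enumerate}
\item[(a)] Some sequence satisfies \eqref{cons} and is, with probability tending to one, a local maximizer of \eqref{old} with finite value.
\item[(b)] $\bar F(b_m)/\bar F_x(b_m)\to1$.
\end{enumerate}
\end{theo}

For independent pairs, \eqref{old} thus works only at points where conditioning on the covariate has no first order effect on the tail.

\section{Proofs}\label{sec4}

Like that of \citet{Dom15}, the consistency proof follows the method of \citet{Wal49}. The new difficulty is that the two terms of \eqref{new} are integrated against different measures, so the usual upper bound on the GEV log-density is of no help. Lemma~\ref{weak}(b) takes its place.

\begin{nota}
Sums and maxima over $i$ run over $I$. Positive constants $c,C$ may change from line to line and do not depend on $n$ or $i$. A subscript $0$ on $\Lambda$, $\lambda$ or $g$ stands for $\theta_0$. Put
\[
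\tilde Z_i=\frac{Z_{k(i)}-b_r}{a_r},\qquad T_i=-r\log F_{X_i}(Z_{k(i)}).
\]
By the definition of $V_y$,
\begin{equation}\label{sand}
T_i\le t\iff\tilde Z_i\ge q_i(t)\qquad(t>0).
\end{equation}
Almost surely, $\delta_i=1$ implies $T_i>0$ and $\tilde Z_i=q_i(T_i)$. Also
\[
S_i(t):=\PP(T_i>t\mid\mathcal G_n)=\prod_{j\in B_{k(i)}}F_{X_j}(V_{X_i}(r/t)).
\]
Define two random measures by
\[
\Pn[f]=\sum_irW_i\delta_if(\tilde Z_i),\qquad \Qn[f]=\sum_iW_if(\tilde Z_i),
\]
and let $H_n(z)=\Qn(-\infty,z]$. We write $\Pn[f(T)]$ and $\Qn[f(T)]$ for the same sums with $T_i$ in place of $\tilde Z_i$. Let $P$ and $Q$ be the images under $q$ of $S(t)\,dt$ and $-S'(t)\,dt$. Then $Q$ has distribution function $H=S\circ\Lambda_0$, and $P(dz)=H\lambda_0\,dz$. Finally, set
\[
M_n(\theta)=\Pn[\log\lambda_\theta]-\Qn[\Lambda_\theta],\qquad M(\theta)=P[\log\lambda_\theta]-Q[\Lambda_\theta].
\]
The function $g_\theta=(1+\xi)\log\Lambda_\theta-\log\sigma$ equals $\log\lambda_\theta$ wherever $\Lambda_\theta<\infty$. Both $g_\theta(z)$ and $\Lambda_\theta(z)$ are jointly continuous on $\Theta\times\R$ as extended real functions.
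\end{nota}

The relation $\Lambda_\vartheta(z)=(r/m)\Lambda_\theta(a_rz+b_r)$ defines a diffeomorphism $\theta\mapsto\vartheta$ of $\Theta$, and
\begin{equation}\label{repar}
M_n(\vartheta)=\frac rm\,L_n(\theta;x)+\Pn(\R)\log\frac{ra_r}{m}.
\end{equation}
So the normalized estimators $\tilde\theta_n$ are exactly the maximizers of $M_n$ on $\Theta$.

Assumptions~\ref{A1}--\ref{A3} are in force until the proof of Theorem~\ref{th3}. The next two lemmas are proved in Appendix~\ref{appB}.

\begin{lem}\label{blocks}
There are $\eta>0$ and nonrandom $\bar t_n\ge1$, with $\bar t_n=o(r)$ and $\bar t_n=O((\log n)^{1/\eta})$, such that:
\begin{enumerate}
\item[(a)] $\max_i|S_i(t)-S(t)|\inprob0$ for each $t>0$;
\item[(b)] with probability tending to one, $S_i(t)\le C\exp(-t^\eta)$ for all $i$ and $t$;
\item[(c)] $\PP(\max_iT_i>\bar t_n)\to0$.
\end{enumerate}
\end{lem}

Every subsequence has a further subsequence along which the statements about $\mathcal G_n$-measurable quantities in our hypotheses and in Lemma~\ref{blocks} hold almost surely. For (a) it suffices to consider rational $t$, and for (c) we use the conditional probability given $\mathcal G_n$. By conditioning and dominated convergence, we may therefore \emph{treat the covariates and weights as nonrandom}, and we do so from now on.

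\begin{lem}\label{potter}
We have $\max_i|q_i-q|\to0$ locally uniformly on $(0,\infty)$. For every $\eps>0$ there is $C$ such that, for large $n$, all $i$ and $0<t\le\bar t_n$,
\[
|q_i(t)|\le C(1+t^{-\xi_0-\eps}+t^{-\xi_0+\eps}),\qquad 1+\xi_0q_i(t)\ge-\eps .
\]
\end{lem}

The following identities are those of counting process martingales \citep{ABGK93}. We give a direct proof.

\begin{lem}\label{mart}
(a) For measurable $f\ge0$, $\ \E[r\delta_if(T_i)]=\E\int_0^{T_i}f\,dt=\int_0^\infty fS_i\,dt$.

(b) If $\int_0^\infty f^2e^{-t^\eta}dt<\infty$, the variables $\zeta_i(f)=r\delta_if(T_i)-\int_0^{T_i}f\,dt$ are centered and uncorrelated, with variances $r\int_0^\infty f^2S_i\,dt$.
\end{lem}

\begin{proof}
Write $Z=Z_{k(i)}$. For $\phi\ge0$,
\begin{equation}\label{comp}
\E[\delta_i\phi(Z)]=\int\phi\prod_{j\in B_{k(i)}\setminus\{i\}}F_{X_j}\;dF_{X_i}=\E\int_Z^\infty\phi\;d\log F_{X_i}.
\end{equation}
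The substitution $t=t_i(z):=-r\log F_{X_i}(z)$ gives (a), and (a) shows that $\zeta_i(f)$ is centered.

Different blocks are independent, so let $i,j$ lie in one block, possibly with $i=j$. First take $f$ bounded with bounded support. Put $f_i=f\circ t_i$ and $A_i(z)=\int_0^{t_i(z)}f\,dt$. The product rule for continuous functions of bounded variation gives
\[
A_i(Z)A_j(Z)=r\int_Z^\infty f_iA_j\,d\log F_{X_i}+r\int_Z^\infty f_jA_i\,d\log F_{X_j}.
\]
By \eqref{comp}, $\E[A_iA_j]=\E[r\delta_if_iA_j]+\E[r\delta_jf_jA_i]$, with all functions evaluated at $Z$. Hence $\E[\zeta_i\zeta_j]=r^2\E[\delta_i\delta_jf_if_j]$. This vanishes for $i\ne j$ and equals $r\int f^2S_i\,dt$ for $i=j$. For general $f$, truncate. The resulting variables converge almost surely, and they converge in $L^2$ by the variance formula.
\end{proof}

\begin{lem}\label{weak}
(a) For bounded continuous $f$, $\ \Pn[f(T)]\inprob\int fS\,dt$ and $\Qn[f(T)]\inprob-\int fS'\,dt$. Moreover $\Pn\to P$ and $\Qn\to Q$ weakly, in probability.

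(b) $\Pn[H_n^{-1/4}]=O_\PP(1)$.
\end{lem}

\begin{proof}
By Assumption~\ref{A3}(ii), $F_{X_j}^r(V_{X_i}(r))\to e^{-1}$ uniformly in $i,j\in I$. Hence
$S_i(1)\le\exp\{-(1+o(1))|I\cap B_{k(i)}|/r\}$.
Since $S_i(1)\to e^{-1}$, each block contains at most $2r$ points of $I$ for large $n$. The block weights $\omega_k=\sum_{i\in B_k}W_i$ therefore satisfy
\begin{equation}\label{omega}
\max_k\omega_k\le2r\max_iW_i,\qquad \sum_k\omega_k^2\le2/\nu .
\end{equation}

(a) The expectations converge by Lemmas~\ref{blocks} and~\ref{mart}(a). By \eqref{omega}, $\Qn[f(T)]$ has variance at most $C/\nu$. Only one $\delta_i$ per block is nonzero, so $\Pn[f(T)]$ has variance at most $\sum_irW_i^2\int f^2S_i\,dt\le C/\nu$. This proves the first claim.

By \eqref{sand} and Lemma~\ref{potter}, $\tilde Z_i-q(T_i)\to0$ uniformly over the $i$ with $T_i\in[1/R,R]$. By the first claim, the other indices carry arbitrarily little mass when $R$ is large. Weak convergence follows.

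(b) Fix $i$ and let $k=k(i)$. Let $H^{(k)}$ be the contribution of the other blocks to $H_n$, and condition on those blocks. Set
\[
f(t)=\{\omega_k+H^{(k)}(q_i(t))\}^{-1/4}.
\]
If $\delta_i=1$, then $f(T_i)=H_n(\tilde Z_i)^{-1/4}$. For $t<T_i$, \eqref{sand} gives $f(t)\le H_n(\tilde Z_i)^{-1/4}$ whatever the value of $\delta_i$. So Lemma~\ref{mart}(a) yields
\[
\E[r\delta_iH_n(\tilde Z_i)^{-1/4}]\le\E[T_iH_n(\tilde Z_i)^{-1/4}].
\]
Since $\Qn[H_n^{-1/2}]\le\int_0^1u^{-1/2}du=2$, the Cauchy--Schwarz inequality gives
\[
\E\,\Pn[H_n^{-1/4}]\le\Big(2\sum_iW_i\,\E T_i^2\Big)^{1/2}\le C.\qedhere
\]
\end{proof}

The value $M_n(\theta_0)$ may be $-\infty$. Increasing the scale slightly enlarges the support and removes the need for a moment assumption.

\begin{lem}\label{lower}
Let $\theta_\eps=(0,1+\eps,\xi_0)$. Then $M_n(\theta_\eps)\inprob M(\theta_\eps)$ for each $\eps>0$, and $M(\theta_\eps)\to M(\theta_0)\in\R$ as $\eps\downarrow0$.
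\end{lem}

\begin{proof}
Apply Lemma~\ref{potter} with $\eps'=\min(\eps/2,\eta/2,1/3)$. Then $1+\xi_0q_i(t)/(1+\eps)\ge\eps/(2+2\eps)$. Whether or not $\xi_0=0$, it follows that
\[
|\log\Lambda_{\theta_\eps}(q_i(t))|\le C(t^{-\eps'}+t^{\eps'}),\qquad 0<t\le\bar t_n .
\]
By \eqref{sand}, $\tilde Z_i\ge q_i(T_i\vee1)$. On $\{\max_iT_i\le\bar t_n\}$ we thus have $\Lambda_{\theta_\eps}(\tilde Z_i)\le C\exp(CT_i^{\eta/2})$ for all $i$, and $|g_{\theta_\eps}(\tilde Z_i)|\le C(T_i^{-1/3}+T_i^{1/3})$ when $\delta_i=1$. Lemmas~\ref{blocks} and~\ref{mart}(a) give
\[
\Pn[g_{\theta_\eps}^2]+\Qn[\Lambda_{\theta_\eps}^2]=O_\PP(1).
\]
Truncation and Lemma~\ref{weak}(a) prove the first claim. The second follows by dominated convergence, because $\Lambda_{\theta_\eps}(z)=\Lambda_0(z/(1+\eps))$ lies between $1$ and $\Lambda_0(z)$.
\end{proof}

\begin{prop}\label{det}
Consider a nonrandom sequence of realizations along which $\Pn\to P$ and $\Qn\to Q$ weakly and $\Pn[H_n^{-1/4}]$ is bounded. If $\theta_n\in\Theta$ and $\liminf M_n(\theta_n)\ge M(\theta_0)$, then $\theta_n\to\theta_0$.
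\end{prop}

\begin{proof}
\emph{Compactness.} Write $\Lambda,\lambda$ for the functions at $\theta_n=(\mu,\sigma,\xi)$, and let $A=\Qn[\Lambda]$. Since $\Lambda$ is nonincreasing,
\begin{equation}\label{markov}
\Lambda(z)\le A/H_n(z).
\end{equation}
Choose $z_0<z_1<z_2$ in the support of $G_{\theta_0}$ with $P(z_2,\infty)>(1+\xi_+)P(-\infty,z_1]$. For large $n$, $M_n(\theta_n)$ is finite and $\Pn$ charges both $(-\infty,z_0)$ and $(z_2,\infty)$. So $[z_0,z_2]$ lies in the support of $G_{\theta_n}$, on which $\lambda$ is decreasing. The ratios
\[
e_1=\frac{\Lambda(z_1)}A\le\frac1{H_n(z_1)},\qquad e_2=\frac{\lambda(z_1)}A\le\frac1{(z_1-z_0)H_n(z_0)}
\]
are therefore positive and bounded above. Using \eqref{markov} and $\lambda(z)=\lambda(z_1)\{\Lambda(z)/\Lambda(z_1)\}^{1+\xi}$, we obtain at the atoms of $\Pn$
\[
\frac{\lambda(z)}A\le
\begin{cases}
e_2\{e_1H_n(z)\}^{-(1+\xi_+)},&z\le z_1,\\
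e_2,&z_1<z\le z_2,\\
e_1/(z_2-z_1),&z>z_2.
\end{cases}
\]
Consequently,
\begin{align*}
M_n(\theta_n)\le{}&C+\{\Pn(\R)\log A-A\}+\Pn(-\infty,z_2]\log e_2\\
&+\{\Pn(z_2,\infty)-(1+\xi_+)\Pn(-\infty,z_1]\}\log e_1 .
\end{align*}
The coefficients of the three logarithms have positive limits, and each term is bounded above. As $M_n(\theta_n)$ is bounded below, $A$, $e_1$ and $e_2$ stay in a compact subset of $(0,\infty)$. Since
\[
\sigma=\Lambda(z_1)^{1+\xi}/\lambda(z_1),\qquad \mu=z_1-\sigma q(\Lambda(z_1);\xi),
\]
the sequence $\theta_n$ stays in a compact subset of $\Theta$.

\emph{Identification.} Let $\theta_n\to\theta_*$ along a subsequence. Joint continuity and weak convergence give $Q[\Lambda_{\theta_*}]\le\liminf A<\infty$ and, for each $R$,
\[
\limsup\Pn[g_{\theta_n}\wedge R]\le P[g_{\theta_*}\wedge R].
\]
By \eqref{markov}, $g_{\theta_n}\le C+C\log(1/H_n)$. The bound on $\Pn[H_n^{-1/4}]$ then makes $\Pn[(g_{\theta_n}-R)_+]$ uniformly small for large $R$. Hence $M(\theta_*)\ge\limsup M_n(\theta_n)\ge M(\theta_0)$.

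On the other hand, $\Lambda_{\theta_*}$ is finite on $\{H>0\}$, and Fubini's theorem gives $Q[\Lambda_{\theta_*}]=\int H\lambda_{\theta_*}dz$. So
\[
M(\theta_*)-M(\theta_0)=\int H\Big(\lambda_0\log\frac{\lambda_{\theta_*}}{\lambda_0}-\lambda_{\theta_*}+\lambda_0\Big)dz .
\]
The integrand is nonpositive, so it vanishes almost everywhere. Thus $\lambda_{\theta_*}=\lambda_0$ almost everywhere on $\{H>0\}$. Integrating gives $\Lambda_{\theta_*}=\Lambda_0$ there, and hence $\theta_*=\theta_0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th1}}]
By Lemma~\ref{lower}, there are $\eps_n\to0$ with $M_n(\theta_{\eps_n})\inprob M(\theta_0)$. Fix a small $\rho>0$. We claim that, with probability tending to one,
\begin{equation}\label{gap}
\sup\{M_n(\theta):\theta\in\Theta,\ \|\theta-\theta_0\|>\rho\}<M_n(\theta_{\eps_n}).
\end{equation}
Suppose instead that \eqref{gap} fails with probability at least $c>0$ along a subsequence. By Lemma~\ref{weak}, there are $K<\infty$ and $\rho_n\to0$ for which the following event eventually has probability greater than $1-c$: we have $\Pn[H_n^{-1/4}]\le K$, and $\Pn$, $\Qn$ and $M_n(\theta_{\eps_n})$ are within $\rho_n$ of their limits. Here weak convergence is metrized in any fixed way. For each such $n$, pick an outcome in this event for which \eqref{gap} fails. These realizations contradict Proposition~\ref{det}.

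The function $M_n:\Theta\to[-\infty,\infty)$ is continuous, since every atom of $\Pn$ is an atom of $\Qn$. On the event \eqref{gap} it therefore attains its supremum, and all maximizers lie within $\rho$ of $\theta_0$. This proves existence and $\tilde\theta_n\inprob\theta_0$.

It follows that $\sup_z|G_{\hat\theta_n}^{r/m}(z)-F_x^r(z)|\inprob0$. If $r\asymp m$, then also $\sup_z|G_{\hat\theta_n}(z)-F_x^m(z)|\inprob0$, which gives \eqref{cons} by convergence of types.

Finally, consider the average of $B$ weight systems. Lemmas~\ref{weak} and~\ref{lower} hold unconditionally for each of them. The quantities $\Pn$, $\Qn$ and $M_n$ are linear in the weights, and $H_n$ is at least $1/B$ times its counterpart for any one system. So both lemmas hold for the average, and the argument above applies.
\end{proof}

We now add Assumption~\ref{A4}. Fix $\gamma_1\in(\gamma,1/2)$ and let $D_1(t)=t^{-\gamma_1}+t^{\beta+1}$, so that $D\le2D_1$. The symbol $\nabla$ denotes differentiation in $\theta$. The next lemma is proved in Appendix~\ref{appC}.

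\begin{lem}\label{deriv}
There are $c_0,C>0$ with the following properties.
\begin{enumerate}
\item[(a)] If $t=\Lambda_0(z)\in(0,\infty)$ and $\|\theta-\theta_0\|D(t)\le c_0$, then $t/2\le\Lambda_\theta(z)\le2t$.
\item[(b)] If $\|\theta-\theta_0\|\le c_0$ and $t=\Lambda_\theta(z)\in(0,\infty)$, then for $j=1,2$,
\[
\|\nabla^jg_\theta(z)\|\le CD_1(t)^j,\qquad \|\nabla^j\Lambda_\theta(z)\|\le CtD_1(t)^j.
\]
Where $\Lambda_\theta(z)=0$, it is twice continuously differentiable in $\theta$, with vanishing derivatives.
\item[(c)] $\nabla\Lambda_0(q(t))=\Psi(t)$, $\ \nabla g_0(q(t))=\psi(t)$ and $\|t\psi'(t)\|\le CD_1(t)$.
\item[(d)] $P[\nabla^2g_0]-Q[\nabla^2\Lambda_0]=-J$.
\end{enumerate}
\end{lem}

We give $\Psi(t)$ and $tD_1(t)^2$ their limiting value $0$ at $t=0$. By Assumption~\ref{A4}(i) we can choose $t_n$ with $\nu_+t_n\to0$ and $t_n^{-\gamma}=o(\sqrt\nu)$. Then
\begin{equation}\label{Dsmall}
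\sup_{t_n\le t\le\bar t_n}D(t)=o(\sqrt\nu).
\end{equation}
By Lemma~\ref{mart}(a), the expected number of $i$ with $\delta_i=1$ and $T_i<t_n$ is at most $\nu_+t_n$. We may thus work on the event that there is no such $i$ and that $\max_iT_i\le\bar t_n$.

Put $T_i'=\Lambda_0(\tilde Z_i)$. We have $\Lambda_0(q(t)+t^{-\xi_0}e)=t\Lambda_0(e)$, and $\log\Lambda_0(e)=-e+O(e^2)$ as $e\to0$. Together with \eqref{sand}, \eqref{Dsmall} and Assumption~\ref{A4}(ii), this gives
\begin{equation}\label{TT}
\Big|\log\frac{T_i'}{T_i}\Big|\le\frac{CD(T_i)}{\sqrt\nu}=o(1)\quad\text{if }T_i\ge t_n,
\qquad T_i'\le2t_n\quad\text{if }T_i<t_n .
\end{equation}

For $R>1$, call $i$ \emph{inner} if $T_i\in[1/R,R]$, and \emph{outer} otherwise. Call a quantity \emph{negligible} if it tends to zero in probability when first $n\to\infty$ and then $R\to\infty$. The contributions of the outer indices to
\begin{equation}\label{UI}
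\Pn\big[D_1(T)^2\{1+|\log T|+\log(1/H_n)\}\big]\qquad\text{and}\qquad\Qn[TD_1(T)^2]
\end{equation}
are negligible. Indeed, their total mass is negligible by Lemma~\ref{weak}(a). Since $2\gamma_1<1$, Lemmas~\ref{blocks}(b), \ref{mart}(a) and~\ref{weak}(b) and H\"older's inequality show that both integrands have a moment of some order greater than one that is $O_\PP(1)$.

\begin{prop}\label{score}
We have $\sqrt\nu\,\nabla M_n(\theta_0)=O_\PP(1)$. Under the additional condition of Theorem~\ref{th2}, it converges in distribution to $\mathcal N(\mathbf b,J)$.
\end{prop}

\begin{proof}
By Lemma~\ref{deriv}, $\nabla M_n(\theta_0)=\sum_iW_i\zeta_i(\psi)+E_n$, where
\[
E_n=\Pn[\psi(T')-\psi(T)]-\Qn[\Psi(T')-\Psi(T)].
\]
For $f$ as in Lemma~\ref{mart}(b), the variable $\sqrt\nu\sum_iW_i\zeta_i(f)$ is centered. Its variance $\nu r\sum_iW_i^2\int f^2S_i\,dt$ tends to $\int f^2S\,dt$ and is at most $C\int f^2e^{-t^\eta}dt$. If $f$ is bounded with bounded support, \eqref{omega} bounds the independent block contributions by $C\sqrt\nu\,r\max_iW_i\to0$, so the Lindeberg--Feller theorem applies. The variance bound extends the conclusion to general $f$ by approximation. Taking linear combinations of the components of $\psi$, we get
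\[
\sqrt\nu\sum_iW_i\zeta_i(\psi)\indist\mathcal N(0,J).
\]

The indices with $T_i<t_n$ contribute at most $Ct_n^{1-\gamma_1}$ to $\|E_n\|$. This is $o(\nu^{-1/2})$, because $t_n=o(1/\nu)$. For the other indices, \eqref{TT} and Lemma~\ref{deriv} give
\[
\sqrt\nu\,\|\psi(T_i')-\psi(T_i)\|\le CD_1(T_i)^2,\qquad
\sqrt\nu\,\|\Psi(T_i')-\Psi(T_i)\|\le CT_iD_1(T_i)^2 .
\]
Hence $\sqrt\nu E_n=O_\PP(1)$, and its outer part is negligible by \eqref{UI}.

Under the additional condition, $\sqrt\nu\log(T_i'/T_i)=-\Delta(T_i)+o(1)$ uniformly over inner indices. By Lemma~\ref{weak}(a), the inner part of $\sqrt\nu E_n$ converges in probability to
\[
-\int_{1/R}^Rt\Delta(t)\{\psi'(t)S(t)+\psi(t)S'(t)\}\,dt.
\]
Since $|\Delta|\le CD$, this tends to $\mathbf b$ as $R\to\infty$.
\end{proof}

Because the support moves with $\theta$, a two-sided expansion is not available on a fixed neighborhood of $\theta_0$. As in the unweighted analysis of \citet{CPR25}, a one-sided quadratic bound suffices.

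\begin{prop}\label{curv}
(a) Fix $K<\infty$. With probability tending to one, $M_n$ is twice continuously differentiable on the ball $\|\theta-\theta_0\|\le K/\sqrt\nu$. Uniformly on this ball, $\nabla^2M_n\inprob-J$.

(b) Uniformly over the maximizers $\tilde\theta_n=\theta_0+h$,
\[
M_n(\tilde\theta_n)-M_n(\theta_0)\le h^\top\nabla M_n(\theta_0)-\tfrac12h^\top Jh+o_\PP(1)\|h\|^2 .
\]
\end{prop}

\begin{proof}
(a) By \eqref{Dsmall}, \eqref{TT} and Lemma~\ref{deriv}(a), on the ball we have $\Lambda_\theta(\tilde Z_i)\in[T_i/4,4T_i]$ if $T_i\ge t_n$. If $T_i<t_n$, then $\delta_i=0$ and $\Lambda_\theta(\tilde Z_i)\le\Lambda_\theta(q(2t_n))\le4t_n$. Lemma~\ref{deriv}(b) now gives differentiability. With \eqref{UI}, it also shows that the outer part of $\nabla^2M_n$ is uniformly negligible.

The inner $\tilde Z_i$ lie in a fixed compact subset of the support of $G_{\theta_0}$, where the second derivatives are uniformly continuous in $(\theta,z)$ near $\theta_0$. Lemmas~\ref{weak}(a) and~\ref{deriv}(d) complete the proof of (a).

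(b) Write $\theta=\tilde\theta_n$. The function $c\mapsto M_n(\theta[c])$ is maximal at $c=1$, which gives $\Qn[\Lambda_\theta]=\Pn(\R)$. By \eqref{markov} and Theorem~\ref{th1}, with probability tending to one,
\[
g_\theta\le C+C\log(1/H_n).
\]
We claim that at any $z$ with $t=\Lambda_0(z)\in(0,\infty)$,
\begin{align*}
g_\theta-g_0-h^\top\nabla g_0&\le C\|h\|^2D_1(t)^2\{1+|\log t|+\log(1/H_n)\},\\
-(\Lambda_\theta-\Lambda_0-h^\top\nabla\Lambda_0)&\le C\|h\|^2\,tD_1(t)^2 .
\end{align*}
If $\|h\|D(t)\le c_0$, both bounds follow from Taylor's formula and Lemma~\ref{deriv}(a,b). Otherwise $1\le C\|h\|D_1(t)$. The left sides are at most
\[
C\{1+\log(1/H_n)+|\log t|+\|h\|D_1(t)\}\qquad\text{and}\qquad t+C\|h\|tD_1(t),
\]
so the bounds follow again. When $t=0$, the second bound just says $-\Lambda_\theta\le0$.

By \eqref{TT} and \eqref{UI}, the outer part of $M_n(\theta)-M_n(\theta_0)-h^\top\nabla M_n(\theta_0)$ is therefore at most $\|h\|^2$ times a negligible quantity. Since $h\inprob0$, the inner terms have a uniform second order Taylor expansion. We conclude as in (a).
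\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th2}}]
The left side in Proposition~\ref{curv}(b) is nonnegative and $J$ is positive definite. With Proposition~\ref{score}, this gives $\|h\|=O_\PP(\nu^{-1/2})$ uniformly over the maximizers. By Proposition~\ref{curv}(a), $M_n$ is strictly concave on each ball of radius $K/\sqrt\nu$ around $\theta_0$, with probability tending to one. This proves uniqueness. Expanding $\nabla M_n(\tilde\theta_n)=0$ yields
\[
\sqrt\nu(\tilde\theta_n-\theta_0)=J^{-1}\sqrt\nu\,\nabla M_n(\theta_0)+o_\PP(1),
\]
and Proposition~\ref{score} gives the limit law.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th3}}]
Since $m\bar F_x(b_m)\to1$, regular variation shows that (b) is equivalent to $m/r\to1$. Also $m/r\sim1/\{r\bar F(b_r)\}$, a regularly varying function of $r$ with index $\kappa-1$. So $m/r$ can have a limit point in $(0,\infty)$ only if $\kappa=1$.

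Condition on the concomitants and weights, as before. By \eqref{joint}, for $w_k>0$ the variable $T_k^*=-r\log F_{X_k^*}(Z_k)$ has density proportional to
\[
e^{-t/r}\,F(V_{X_k^*}(r/t))^{m-1}.
\]
By \eqref{ui} in Appendix~\ref{appB}, this function tends to $S(t)$ uniformly in $k$. As in the proof of Lemma~\ref{blocks}(b), it is at most $Ce^{-t^\eta}$. Since $\sum_kw_k^2\to0$, Chebyshev's inequality shows that the weighted empirical law of the $T_k^*$ converges to the law of a variable $T$ with density $S/\int S$. As in Lemma~\ref{weak}(a), that of the $(Z_k-b_r)/a_r$ converges to the law of $q(T)$.

\emph{(b) implies (a).} Here $\kappa=1$, so $P=Q$, and we may take $r=m$. Let $\Pn=\Qn$ be the weighted empirical law of the $(Z_k-b_m)/a_m$. Then $M_n$ is the normalized form of \eqref{old}. We have just shown weak convergence, and $\Pn[H_n^{-1/4}]\le4/3$. The proofs of Lemmas~\ref{blocks}(c), \ref{potter} and~\ref{lower} apply to the $T_k^*$, with the density bound in place of Lemmas~\ref{blocks}(b) and~\ref{mart}(a). The proof of Theorem~\ref{th1} gives a consistent maximizer, which lies in the interior of $\Theta$ with probability tending to one.

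\emph{(a) implies (b).} Let $\hat\theta$ be the local maximizer and $U_k=\Lambda_{\hat\theta}(Z_k)$. For $c,c'>0$, the function $c\Lambda_{\hat\theta}^{c'}$ equals $\Lambda_\theta$ with $\theta=(\hat\mu,\hat\sigma/c',\hat\xi/c')[c]$. Differentiating \eqref{old} along this family at $c=c'=1$ gives
\begin{equation}\label{station}
\sum_kw_kU_k=1,\qquad \sum_kw_k(U_k-1)\log U_k=1 .
\end{equation}
By \eqref{cons}, $e^{-U_k}=F_x^m(Z_k)+o_\PP(1)$ uniformly in $k$. Take a subsequence along which $m/r\to c_*\in[0,\infty]$. The weighted empirical law of the $U_k$ then converges on $[0,\infty]$ to that of $c_*T$.

The function $(u-1)\log u$ is nonnegative, tends to infinity at $0$, and grows faster than $u$ at infinity. The second equation in \eqref{station} therefore excludes $c_*\in\{0,\infty\}$ and gives uniform integrability in the first. Hence $c_*\E T=1$. Since $c_*\in(0,\infty)$, we have $\kappa=1$, so $\E T=1$ and $c_*=1$.
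\end{proof}

\section{Examples}\label{sec5}

Both examples are in Design~2.

\subsection{A location model}

Let $Y=X+\epsilon$, with $X$ uniform on $[0,1]$ and $\epsilon$ an independent standard Gumbel variable. Then $V_y(s)=y+\log s$, $\xi_0=0$ and $\bar F(z)\sim(e-1)e^{-z}$. If $m/\log n\to\infty$, Assumptions~\ref{A1} and~\ref{A2} hold with $\kappa=\alpha=1$, and
\[
\bar F(b_m)/\bar F_x(b_m)\to(e-1)e^{-x}.
\]
By Theorem~\ref{th3}, no sequence of local maximizers of \eqref{old} satisfies \eqref{cons} unless $x=\log(e-1)$. By Theorem~\ref{th1}, the maximizer of \eqref{new} satisfies it at every $x$.

This model meets the distributional assumptions of \citet{VBBA26}. By \eqref{joint}, the density of $(X_k^*,Z_k-\log m)$ is
\[
e^{y-z}\,\E\exp\Big\{-\frac{e^{-z}}m\Big(e^y+\sum_{j=2}^me^{X_j}\Big)\Big\}.
\]
It lies between $e^{-z}\exp(-e^{1-z})$ and $e^{1-z}\exp(-e^{-z})$. Its derivative in $y$ is bounded by $C(1+e^{-z})e^{-z}\exp(-e^{-z})$. These bounds give the density, Lipschitz, monotonicity, equicontinuity and moment conditions of their Assumption~4 for the true conditional law. The corresponding conditions for $F_y^m$, a shifted Gumbel law, are immediate. What fails is the identification of these two laws.

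No other statistic computed from the pairs $(X_k^*,Z_k)$ alone can satisfy \eqref{cons} in general. To see this, let $X$ have a Lipschitz density $\pi$ on $[0,1]$ with values in $[3/4,5/4]$, and let $\bar F_y(z)=e^{-z}/(2\pi(y))$ for $z\ge0$. The law of $(X,Y)$ on $\{Y>0\}$ does not depend on $\pi$ and has mass $1/2$. Changing $\pi$ thus changes the law of $(X_k^*,Z_k)_{k\le n}$ by at most $n2^{-m}\to0$ in total variation. Yet $a_m=1$ and $b_m=\log m-\log(2\pi(x))+o(1)$. Some information on the covariate distribution is indispensable, and \eqref{new} obtains it from the other covariates in each block.

\subsection{A varying extreme value index}

Let $X$ have compact support $\mathcal X$. Suppose that, uniformly in $y$,
\[
\bar F_y(z)=c(y)\,z^{-1/\xi(y)}\{1+O(z^{-\rho_0})\},\qquad z\to\infty,
\]
where $c(\cdot)$ and $\xi(\cdot)$ are positive and Lipschitz and $\rho_0>0$. This includes the Student model of Experiment~2 in \citet{VBBA26}, which violates \eqref{lip} by Lemma~\ref{compare}.

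For some $\rho>0$ we have $V_y(s)=(c(y)s)^{\xi(y)}\{1+O(s^{-\rho})\}$ uniformly in $y$. So Assumption~\ref{A1} holds with $\xi_0=\xi(x)$ and $a_y(s)=\xi(y)V_y(s)$. Let $\xi^*=\max_y\xi(y)$. For each $\eps>0$, the points with $\xi(y)<\xi^*-\eps$ contribute a vanishing fraction of $\bar F(z)$. Hence $\bar F$ is regularly varying with index $-1/\xi^*$. It follows that \eqref{tail} holds with $\kappa=\xi(x)/\xi^*$ and any $\alpha<1$, and that $r=m^{1/\kappa+o(1)}$.

Let $h_n=\max_{i\in I}\|X_i-x\|$, and suppose that $h_n\log r\inprob0$. Take any $\gamma\in(0,1/2)$ and $\beta\ge\max(\xi_0,1+\rho)$. With probability tending to one, for $t\le r/C$,
\[
t^{\xi_0}|q_i(t)-q(t)|=\frac1{\xi_0}\Big|\frac{t^{\xi_0}V_{X_i}(r/t)}{V_x(r)}-1\Big|\le C(h_n\log r+r^{-\rho})D(t).
\]
Thus Assumption~\ref{A3}(ii) holds. If $\sqrt\nu(h_n\log r+r^{-\rho})\inprob0$, then Assumption~\ref{A4}(ii) holds as well, with $\Delta=0$. The bias condition of Corollary~\ref{cor1} then holds for $d\le1$, since the difference in braces is $O(r^{-\rho}d^{-\xi_0})$ and $\|v(d)\|\ge cd^{-\xi_0}$.

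For instance, let $X$ have a density bounded below near an interior point $x$. Give equal weights to the $l$ nearest covariates, so that $\nu=\nu_+=l/r$ and $h_n=O_\PP((l/N)^{1/p})$. With $m\sim n^\eps$ and $l\sim rn^{\eps^2}$ for a small $\eps>0$, all assumptions are satisfied. Corollary~\ref{cor1} then gives valid intervals at $\tau_n=1-N^{-j}$ for every $j\ge1$.

\section{Conclusion}

Treating the non-maximal responses as censored extends the weighted GEV likelihood to covariates that vary within blocks, and leaves it unchanged when they do not. The global maximizer is consistent for $\xi_0>-1$ and asymptotically normal for $\xi_0>-1/2$. Its observed information yields confidence intervals for extreme conditional quantiles, also when the index depends on the covariate.

Some questions remain. Theorem~\ref{th2} requires the forest as a whole to be honest, as under sample splitting. For forests that are honest only tree by tree, we have proved consistency alone, with a fixed number of trees. We have not derived limit laws for $\xi_0\le-1/2$, nor studied data-driven tuning or finite-sample performance.

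\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{compare}}\label{appA}

Let $c>1$ and $j=\lceil s\rceil$. For large $s$, and for $\|y-y'\|$ smaller than a number depending only on $c$ and $L$, condition \eqref{lip} gives
\[
F_y^j(V_{y'}(cs))\ge e^{-j/(cs)}-L\|y-y'\|\ge e^{-j/s}.
\]
By symmetry,
\begin{equation}\label{VV}
V_{y'}(s/c)\le V_y(s)\le V_{y'}(cs).
\end{equation}
The domain of attraction condition for $F_x$ is the limit in Assumption~\ref{A1} with $y=x$ \citep[Chapter~1]{dHF06}. Taking $y'=x$ in \eqref{VV} and letting $c\downarrow1$ gives Assumption~\ref{A1} with $a_y=a_x$.

If $\mathcal X$ is compact and connected, any point can be joined to $x$ by a bounded number of short steps. Iterating \eqref{VV} gives $V_x(s/C)\le V_y(s)\le V_x(Cs)$ for all $y$ and large $s$. Hence $\bar F_y\asymp\bar F_x\asymp\bar F$, uniformly in $y$. This gives the second part of \eqref{tail} with $\alpha=1$, and $s\bar F(b_s)\asymp1$.

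Fix $y$. Any subsequential limit of $F_y^s(a_sz+b_s)$ lies between $G_{\theta_0}^C$ and $G_{\theta_0}^{1/C}$. By convergence of types it is some $G_\theta$, and $\Lambda_\theta\asymp\Lambda_0$. The supports then coincide, and comparing rates at the upper end shows that $\Lambda_\theta$ is a constant multiple of $\Lambda_0$. So $F_y$ has index $\xi_0$, and
\[
s\bar F_y(V_x(s/t))-ts\bar F_y(V_x(s))\to0 .
\]
This difference is bounded uniformly in $y$. Integrating over $y$ gives the first part of \eqref{tail} at $y=x$, with $\kappa=1$. Then \eqref{VV} extends it to $y\to x$. Finally, $s\bar F(b_s)\asymp1$ gives $r\asymp m$. \qed

\section{Proofs of Lemmas~\ref{blocks} and~\ref{potter}}\label{appB}

Both proofs use the dyadic argument behind Potter's bounds \citep[Appendix~B]{dHF06}.

\begin{proof}[Proof of Lemma~\ref{blocks}]
In Design~1, $T_i$ is standard exponential given $\mathcal G_n$ and depends only on the block. So we can take $\eta=1$ and $\bar t_n=2\log n$.

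Consider Design~2. The bounds below hold with probability tending to one. Let $u_i(t)=m\bar F(V_{X_i}(r/t))$. For each $c>1$, Assumption~\ref{A3}(ii) gives $V_x(r/c)\le V_{X_i}(r)\le V_x(cr)$ for all $i$. Hence $\max_i|u_i(1)-1|\inprob0$. By \eqref{tail}, there is $s_0$ such that $\bar F(V_y(s/2))\ge2^{\kappa/2}\bar F(V_y(s))$ for $s\ge s_0$ and $y$ near $x$. Therefore
\begin{equation}\label{ui}
\max_i|u_i(t)-t^\kappa|\inprob0\quad(t>0),\qquad u_i(t)\ge ct^{\kappa/2}\quad(1\le t\le r/s_0).
\end{equation}

Put $\Sigma_k(z)=\sum_{j\in B_k}\bar F_{X_j}(z)$. For $0<u<m$, choose $z_u$ with $m\bar F(z_u)=u$. Then $\Sigma_k(z_u)$ has mean $u$ and independent summands in $[0,C(u/m)^\alpha]$. For $0<\eps<1$, Chernoff's inequality gives
\[
\PP(|\Sigma_k(z_u)-u|>\eps u)\le2\exp(-c\eps^2u^{1-\alpha}m^\alpha).
\]
Since $m^\alpha/\log n\to\infty$, a union bound yields $\max_k|\Sigma_k(z_u)-u|\inprob0$ for each fixed $u$. By monotonicity and \eqref{ui}, $\Sigma_{k(i)}(V_{X_i}(r/t))\inprob t^\kappa$ uniformly in $i$. The summands tend to zero uniformly, so (a) follows.

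Another union bound gives $\Sigma_k(z_u)\ge u/2$ for all $k$ and all $u\in\{1,2,4,\dots\}$ below $m$. By monotonicity, $\Sigma_k(z)\ge(m\bar F(z)-1)/4$ for all $z$. Thus
\[
S_i(t)\le Ce^{-u_i(t)/4}\le C\exp(-ct^{\kappa/2}),\qquad t\le r/s_0 .
\]
For $r/s_0<t\le r^2$, monotonicity gives $S_i(t)\le C\exp(-cr^{\kappa/2})\le C\exp(-ct^{\kappa/4})$. For $t>r^2$, the factor $j=i$ alone gives $S_i(t)\le e^{-t/r}\le e^{-\sqrt t}$. This proves (b) for any $\eta<\min(\kappa/4,1/2)$.

With probability at least $1-1/n$, we have $\max_km\bar F(Z_k)\le2\log n$. Then \eqref{tail} gives $T_i\le Cr(\log n/m)^\alpha=o(r)$. For $1\le t<T_i$, \eqref{sand} and \eqref{ui} give $ct^{\kappa/2}\le u_i(t)\le2\log n$. So also $T_i\le C(\log n)^{2/\kappa}$, which proves (c).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{potter}]
By Assumptions~\ref{A1} and~\ref{A3}(ii), $F_{X_i}^r(a_rz+b_r)\to G_{\theta_0}(z)$ uniformly in $i$ and $z$. Inverting gives the first claim.

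Let $d_y(s)=V_y(2s)-V_y(s)$. Assumption~\ref{A1} gives $d_y(2s)/d_y(s)\to2^{\xi_0}$ as $(s,y)\to(\infty,x)$. Fix $\rho>0$ and recall that $r/\bar t_n\to\infty$. For large $n$ we have $|q_i(1)|\le\rho$ and, for all integers $l$ with $2^{-l}\le2\bar t_n$,
\[
0\le q_i(2^{-l-1})-q_i(2^{-l})=\frac{d_{X_i}(2^lr)}{a_r}\le(1+\rho)\,q(1/2)\,2^{l\xi_0+|l|\rho}.
\]
Summing over $l$ and using monotonicity gives the bound on $|q_i|$, for $\rho$ small enough. Moreover,
\[
q(1/2)\sum_{l\ge0}2^{l\xi_0}=\frac1{|\xi_0|}\quad(\xi_0<0),\qquad
q(1/2)\sum_{l<0}2^{l\xi_0}=\frac1{\xi_0}\quad(\xi_0>0).
\]
So for small $\rho$ we get $q_i\le(1+\eps)/|\xi_0|$ in the first case, and $q_i\ge-(1+\eps)/\xi_0$ on $(0,\bar t_n]$ in the second. The last inequality of the lemma is trivial when $\xi_0=0$.
\end{proof}

\section{Proof of Lemma~\ref{deriv}}\label{appC}

Let $s_\theta(u)=\sigma+\xi(u-\mu)$, $s_0=s_{\theta_0}$ and $\phi_\theta=\log\Lambda_\theta$. For $\theta$ near $\theta_0$ and $z$ in the support of $G_\theta$,
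\begin{equation}\label{phi}
\phi_\theta(z)=\phi_\theta(0)-\int_0^z\frac{du}{s_\theta(u)},
\end{equation}
and $\phi_\theta(0)$ is smooth in $\theta$. With $w=\Lambda_\theta(u)$ we have
\[
\frac{du}{s_\theta(u)}=-\frac{dw}w,\qquad \frac1{s_\theta(u)}=\frac{w^\xi}\sigma,\qquad
\frac{|u-\mu|}{s_\theta(u)}=\frac{|1-w^\xi|}{|\xi|}\le|\log w|(1+w^\xi).
\]
Hence $(1+|u|)/s_\theta(u)\le CD_1(w)$ uniformly near $\theta_0$. At $\theta_0$ itself this ratio is at most $C(1+w^{\xi_0})$ if $\xi_0\ne0$, and it equals $1+|\log w|$ if $\xi_0=0$. In both cases it is at most $CD(w)$.

(a) Let $h=\theta-\theta_0$. For $w$ between $1$ and $t$ we have $D(w)\le2D(t)$. So for $u$ between $0$ and $z$,
\[
|s_\theta(u)-s_0(u)|\le C\|h\|(1+|u|)\le C\|h\|D(\Lambda_0(u))\,s_0(u)\le s_0(u)/2
\]
if $c_0$ is small. Thus $z$ is in the support of $G_\theta$, and by \eqref{phi},
\[
|\phi_\theta(z)-\log t|\le C\|h\|+C\|h\|\Big|\int_1^tD(w)\frac{dw}w\Big|\le C\|h\|D(t)\le\log2 .
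\]

(b) The first two derivatives of $s_\theta(u)$ in $\theta$ are bounded by $C(1+|u|)$. So $\|\nabla^j(1/s_\theta)\|\le CD_1(w)^j/s_\theta$ for $j=1,2$. Differentiating \eqref{phi} gives
\[
\|\nabla^j\phi_\theta(z)\|\le C+C\Big|\int_{\Lambda_\theta(0)}^tD_1(w)^j\frac{dw}w\Big|\le CD_1(t)^j.
\]
The bounds for $g_\theta=(1+\xi)\phi_\theta-\log\sigma$ and $\Lambda_\theta=e^{\phi_\theta}$ follow. The value $\Lambda_\theta(z)=0$ occurs only for $\xi<0$. Then $\Lambda_\theta=(s_\theta/\sigma)_+^{1/|\xi|}$ with $1/|\xi|>2$, which gives the last assertion.

(c) Differentiating $\mu+\sigma q(\Lambda_\theta(z);\xi)=z$ at $\theta_0$ gives $\nabla\Lambda_0(q(t))=\Psi(t)$. Put $\chi=\Psi/t=t^{\xi_0}v$ and $e(t)=(0,-1,\log t)^\top$. Since $v'=t^{-\xi_0-1}e$,
\[
t\chi'=\xi_0\chi+e,\qquad \psi=(1+\xi_0)\chi+e=\nabla g_0(q(t)).
\]
These identities and the bound $\|\chi\|\le CD_1$ from (b) give the bound on $t\psi'$.

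(d) We have $-\partial_z\nabla^2\Lambda_0=(\nabla^2g_0+\nabla g_0\nabla g_0^\top)\lambda_0$. By (b), $\nabla^2\Lambda_0$ tends to zero at the upper end of the support. Hence
\[
\nabla^2\Lambda_0(q(t))=\int_0^t\{\nabla^2g_0(q(u))+\psi(u)\psi(u)^\top\}\,du .
\]
Integrating against $-S'(t)\,dt$ and applying Fubini's theorem gives $Q[\nabla^2\Lambda_0]=P[\nabla^2g_0]+J$. \qed

\end{document}
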